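# A SHORT PROOF OF THE SENSITIVE OPTIMALITY OF LEXICOGRAPHIC INDEX RULES FOR FINITE STATE MULTI-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katehakis and Rothblum proved that ranking projects by finitely many Laurent coefficients of their Gittins indices gives sensitive-discount, average-reward and average-overtaking optimal policies. We give a short, self-contained proof. It rests on one estimate: following an index that is within $\varepsilon$ of the Gittins index loses at most $2\varepsilon$ per project, whatever the discount factor. The proof also sharpens the theorem. Each averaging criterion needs one coefficient fewer, and the number needed for sensitive-discount optimality depends only on the sizes of the two largest projects.

*Key words and phrases.* Gittins index, prevailing charge, Blackwell optimality, Laurent expansions.

## 1. Introduction

Katehakis and Rothblum [(1996), Theorems 4.1–4.3] expanded the Gittins indices of a finite state bandit problem in powers $\rho^{-1},\rho^0,\dots$ of the interest rate. They proved that a stationary policy which lexicographically maximizes the coefficients through order $k$ attains the optimal value through order $k-1$. They concluded that the policy is average-reward optimal if $k=0$, average-overtaking optimal if $k=1$ and sensitive-discount optimal if $k=|S|+1$, where $S$ is the product of the state spaces of the projects.

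Their proof, the only one we know, depends on six earlier results:

1. the index theorem of Gittins and Jones (1974);
2. the suboptimality bound of Glazebrook (1982);
3. the restart representation of Katehakis and Veinott (1987);
4. the Laurent expansions of Miller and Veinott (1969);
5. the truncation theorem of Veinott (1969);
6. the link between discounting and averaging of Veinott (1966) and Denardo and Miller (1968).

Weber (1992) and Tsitsiklis (1994) gave short proofs of the first. These do not settle the matter, because a truncated rule need not follow the Gittins index at any small interest rate.

The present proof assumes none of the six results. The first two are replaced by Proposition 3.2, which is proved by a telescoping sum and a sorting argument. The next three are replaced by Cramer's rule and a degree count. The part of the sixth that we need comes from extracting a coefficient in the optimality inequality.

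The shorter route also loses less. The original argument multiplies the index error by $(1-\alpha)^{-1}$, where $\alpha$ is the discount factor, whereas the constant in Proposition 3.2 does not depend on $\alpha$. The rule of order $k$ therefore attains the optimal value through order $k$, which is best possible. Katehakis and Rothblum obtained this accuracy for a different class, the holding policies, which we do not treat.

The running minimum of the index and the sorting argument are taken from Weber's prevailing-charge proof; see also Mandelbaum (1986), and Scully and Terenin (2025) for a dynamic programming version. The stopping problem in Lemma 3.1 is the retirement problem of Whittle (1980). Treating a truncated expansion as an approximate index is the idea of Katehakis and Rothblum. What we add is the use of two running minima, one for the true index and one for its approximation, which makes Weber's argument stable uniformly in $\alpha$. For related small-interest-rate bounds on parallel machines, obtained by the achievable region method, see Glazebrook and Wilkinson (2000).

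Section 2 defines the criteria and relates them. Section 3 proves the estimate for a fixed discount factor, and Section 4 deduces the theorem.

## 2. The model and the optimality criteria

Let $N$ be a finite set of at least two projects, with disjoint finite state spaces $S_i$. Put $J\equiv\bigcup_i S_i$ and $S\equiv\prod_i S_i$. One project is activated in each period. If its state is $x$, it earns $r(x)$ and moves to $y$ with probability $p(x,y)$, while the other projects do not move. Write $P_i(s,s')$ for the resulting transition probabilities on $S$ when $i$ is activated.

Policies may be history dependent and randomized. A *stationary* policy is a map $\pi:S\to N$. In period $t=0,1,\dots$, let $X^t$ be the state of the system, $i_t$ the active project and $R^t\equiv r(X^t_{i_t})$ the reward. For an initial state $s$ and a discount factor $\alpha=1/(1+\rho)$ with $\rho>0$, set

$$W_\sigma(s)\equiv \mathrm E_\sigma\sum_{t\ge0}\alpha^tR^t,\qquad V(s)\equiv\sup_\sigma W_\sigma(s).$$

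Dependence on $\rho$ is suppressed, and estimates in $\rho$ refer to $\rho\downarrow0$.

A policy $\pi$ is *sensitive-discount optimal* if $W_\pi=V$ for all small $\rho$. Let $D^T\equiv\sum_{t=0}^T(\mathrm E_\pi R^t-\mathrm E_\sigma R^t)$. The policy $\pi$ is *average-reward optimal*, respectively *average-overtaking optimal*, if for every policy $\sigma$ and every initial state

$$\liminf_{T\to\infty}\frac{D^T}{T+1}\ge0,\qquad\text{respectively}\qquad\liminf_{T\to\infty}\frac{D^0+\dots+D^T}{T+1}\ge0 .$$

An *expansion* of a function $f$ is a representation $f(\rho)=\sum_{n\ge-1}f^{(n)}\rho^n$ valid for small $\rho$. The sign of $f$ for small $\rho$ is then that of its first nonzero coefficient. Every rational function that is $O(1/\rho)$ has an expansion. This applies to $W_\pi(s)$ for stationary $\pi$, because $W_\pi$ is the unique solution of the linear system

$$W_\pi(s)=r(s_{\pi(s)})+\alpha\sum_{s'}P_{\pi(s)}(s,s')W_\pi(s'),\qquad s\in S. \tag{2.1}$$

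The passage from discounting to averaging is classical; see Denardo and Miller (1968) and, for all orders, Sladký (1974). We include a proof of the direction we use.

**Lemma 2.1 (From discounting to averaging).** *Suppose that each $V(s)$ has an expansion. Let $k\ge-1$, and let $\pi$ be stationary with $V-W_\pi=O(\rho^{k+1})$. Then*

$$\sum_{t=0}^T\binom{T-t}{k+1}\left(\mathrm E_\pi R^t-\mathrm E_\sigma R^t\right) \tag{2.2}$$

*is bounded below, uniformly in $T$, $\sigma$ and the initial state. In particular, $\pi$ is average-reward optimal if $k=-1$ and average-overtaking optimal if $k=0$.*

**Proof.** Let $[f]_T$ be the coefficient of $\rho^{k+1}$ in $(1+\rho)^Tf$, that is,

$$[f]_T=\sum_{n=-1}^{k+1}\binom{T}{k+1-n}f^{(n)}.$$

Then $[\alpha f]_T=[f]_{T-1}$. If $f\ge0$ for small $\rho$, then $[f]_T\ge0$ for large $T$, because the first nonzero term has the highest degree in $T$.

Activating $i$ and then continuing near-optimally shows that $V(s)\ge r(s_i)+\alpha\sum_{s'}P_i(s,s')V(s')$. Hence there is a $T_0$ such that, for all $T>T_0$, $s\in S$ and $i\in N$,

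$$[V(s)]_T\ge\binom T{k+1}r(s_i)+\sum_{s'}P_i(s,s')[V(s')]_{T-1}.$$

Apply this in each period $t<T-T_0$, with $T-t$ in place of $T$, take expectations and add. The terminal value and the terms with $t\ge T-T_0$ are bounded independently of $T$ and $\sigma$, so

$$\sum_{t=0}^T\binom{T-t}{k+1}\mathrm E_\sigma R^t\le[V(s)]_T+O(1).$$

Starting from (2.1), the same computation shows that the sum for $\pi$ equals $[W_\pi(s)]_T+O(1)$. By hypothesis, $[V(s)-W_\pi(s)]_T$ does not depend on $T$. This proves the bound. Finally, (2.2) equals $D^T$ when $k=-1$ and $D^0+\dots+D^{T-1}$ when $k=0$. □

## 3. Policies that follow an approximate index

Fix $\alpha$ throughout this section. Let $Y^0=x,Y^1,\dots$ be the states of a project that is activated forever. For stopping times $1\le\tau\le\infty$ of this chain, with $\alpha^\infty\equiv0$, define

$$m_\tau(x)\equiv\frac{\mathrm E\sum_{t<\tau}\alpha^tr(Y^t)}{1-\mathrm E\,\alpha^\tau},\qquad m(x)\equiv\sup_\tau m_\tau(x). \tag{3.1}$$

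The function $m$ is the *Gittins index*. The denominator equals $(1-\alpha)\mathrm E\sum_{t<\tau}\alpha^t$, so $|m|\le\max|r|/(1-\alpha)$. Let $\tau(C)$ be the first $t\ge1$ with $Y^t\notin C$.

**Lemma 3.1 (A single project).** *For $x\in S_i$, the supremum in (3.1) is attained by some $\tau(C)$ with $x\in C\subseteq S_i$. Moreover, there is a function $\phi$ on $J\times\mathbb R$ such that, whenever $c\le m(x)$,*

$$0\le\phi(x,c)\le m(x)-c, \tag{3.2}$$

$$\phi(x,c)=r(x)-(1-\alpha)c+\alpha\sum_yp(x,y)\,\phi\big(y,\min\{c,m(y)\}\big). \tag{3.3}$$

**Proof.** For real $c$, the contraction principle gives a solution $\psi=\psi_c$ of

$$\psi(x)=r(x)-(1-\alpha)c+\alpha\sum_yp(x,y)\psi^+(y),\qquad x\in J, \tag{3.4}$$

where $\psi^\pm\equiv\max\{\pm\psi,0\}$. Evaluate (3.4) at $Y^t$, multiply by $\alpha^t$, sum over $t<\tau$ and take expectations. The result is

$$\psi(x)=\big(m_\tau(x)-c\big)\big(1-\mathrm E\,\alpha^\tau\big)+\mathrm E\Big[\sum_{1\le t<\tau}\alpha^t\psi^-(Y^t)+\alpha^\tau\psi^+(Y^\tau)\Big].$$

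The last expectation is nonnegative, and it vanishes for $\tau=\tau(C)$ with $C=\{y\in S_i:\psi(y)\ge0\}$. Thus

$$\psi(x)=\max_\tau\big(m_\tau(x)-c\big)\big(1-\mathrm E\,\alpha^\tau\big).$$

The second factor lies in $[1-\alpha,1]$. It follows that $0\le\psi(x)\le m(x)-c$ if $c\le m(x)$, and that $\psi(x)\le0$ if $c\ge m(x)$.

For $c=m(x)$ we get $\psi(x)=0$, so $x\in C$ and $m_{\tau(C)}(x)=m(x)$. Now put $\phi(x,c)\equiv\psi_c^+(x)$. Then (3.2) holds. Equation (3.3) follows from (3.4), because $\phi(y,c)=0=\phi(y,m(y))$ when $c\ge m(y)$. □

A policy is *consistent with* $\mu:J\to\mathbb R$ if it always activates a project whose current state has the largest value of $\mu$. Ties may be broken in any way.

**Proposition 3.2 (A loss bound that is uniform in the discount factor).** *If $|\mu-m|\le\varepsilon$ on $J$ and $\pi$ is consistent with $\mu$, then*

$$V(s)-W_\pi(s)\le2|N|\varepsilon\quad\text{for each }s\in S.$$

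**Proof.** For each project $j$, define

$$M_j^t\equiv\min_{u\le t}m(X_j^u),\qquad L_j^t\equiv\min_{u\le t}\mu(X_j^u),\qquad F_j^t\equiv\phi(X_j^t,M_j^t).$$

Then $|M^t_j-L^t_j|\le\varepsilon$. By (3.2), the $F_j^t$ are bounded and nonnegative, and $F_j^0=0$.

*An identity for every policy.* Consider $F_j^t-\alpha F_j^{t+1}$. For $j\ne i_t$ it equals $(1-\alpha)F_j^t$. For $j=i_t$, its conditional expectation given the history and $i_t$ is $R^t-(1-\alpha)M_{i_t}^t$, by (3.3). Since $\sum_t\alpha^t(F_j^t-\alpha F_j^{t+1})=F_j^0=0$, summing over $j$ gives, for every policy $\sigma$,

$$W_\sigma(s)=(1-\alpha)\,\mathrm E_\sigma\sum_{t\ge0}\alpha^t\Big(M_{i_t}^t-\sum_{j\ne i_t}F_j^t\Big). \tag{3.5}$$

*The idle projects under $\pi$.* We claim that, under $\pi$,

$$\mu(X_j^t)=L_j^t\le L_{i_t}^t\quad\text{for each }j\ne i_t. \tag{3.6}$$

If $\mu(X_j^t)=L_j^t$ for all $j\in N$, as at $t=0$, then (3.6) is just consistency. Suppose (3.6) holds at $t$, and let $i=i_t$. If $\mu(X_i^{t+1})\le L_i^t$, then every project is at its running minimum at $t+1$, so (3.6) holds again. Otherwise no $L_j$ changes and $i$ is the unique maximizer of $\mu$ at $t+1$. Then $i_{t+1}=i$, and (3.6) persists. This proves the claim.

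By (3.2) and (3.6), every idle project under $\pi$ satisfies

$$F_j^t\le m(X_j^t)-M_j^t\le\mu(X_j^t)-L_j^t+2\varepsilon=2\varepsilon .$$

Put $\Lambda_\sigma\equiv(1-\alpha)\mathrm E_\sigma\sum_t\alpha^tL_{i_t}^t$. Then (3.5) yields

$$W_\sigma(s)\le\Lambda_\sigma+\varepsilon\ \text{ for every }\sigma,\qquad W_\pi(s)\ge\Lambda_\pi-\varepsilon-2(|N|-1)\varepsilon. \tag{3.7}$$

*Sorting.* It remains to show that $\Lambda_\sigma\le\Lambda_\pi$. Sample the path of each project in advance, independently, and run both policies on these paths. The running minima of $\mu$ along each path form a nonincreasing list that does not depend on the policy. In period $t$, a policy removes the first remaining entry of list $i_t$, and that entry is $L_{i_t}^t$.

By (3.6), $\pi$ always removes a largest remaining entry among all the lists. It therefore maximizes $\sum_{t\le T}L_{i_t}^t$ for every $T$ and every realization. Since

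$$\sum_{t\ge0}\alpha^tL_{i_t}^t=(1-\alpha)\sum_{T\ge0}\alpha^T\sum_{t\le T}L_{i_t}^t,$$

we obtain $\Lambda_\sigma\le\Lambda_\pi$. Together with (3.7), this proves the proposition. □

The case $\varepsilon=0$ is the index theorem of Gittins and Jones.

## 4. Optimality of lexicographic index rules

We now let $\alpha$ tend to 1. Comparing finitely many rational functions near 1 is a device of Blackwell (1962). For recent bounds on the degrees involved in general decision chains, see Allamigeon, Gaubert, Grand-Clément and Katz (2026).

**Theorem 4.1 (Rational form of the indices).** *For each $x\in S_i$ there are polynomials $A_x$ and $B_x$, of degree at most $|S_i|-1$, such that for small $\rho$*

$$m(x)=\frac{A_x(\alpha)}{(1-\alpha)B_x(\alpha)}. \tag{4.1}$$

*In particular, $m(x)$ has an expansion $\sum_{n\ge-1}m^{(n)}(x)\rho^n$.*

**Proof.** For $x\in C\subseteq S_i$, let $p_C$ and $r_C$ be the restrictions of $p$ and $r$ to $C$. Then

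$$m_{\tau(C)}(x)=\frac{\big((I-\alpha p_C)^{-1}r_C\big)(x)}{(1-\alpha)\big((I-\alpha p_C)^{-1}\mathbf 1\big)(x)}.$$

By Cramer's rule this has the form (4.1), because the determinant cancels and the cofactors have degree at most $|C|-1$. By Lemma 3.1, $m(x)$ is the maximum of these finitely many rational functions. Two distinct rational functions agree at only finitely many points, so a single $C$ attains the maximum for all small $\rho$. The expansion exists because $m(x)=O(1/\rho)$. □

By Theorem 4.1, the ordering of the numbers $m(x)$, $x\in J$, is the same for all small $\rho$. Some stationary policy $\pi^*$ is therefore consistent with $m$ for all small $\rho$. Proposition 3.2 with $\varepsilon=0$ gives $V=W_{\pi^*}$ for these $\rho$, so each $V(s)$ has an expansion. Denote the coefficients of $V(s)$ and $W_\pi(s)$ by $v^{(n)}(s)$ and $w_\pi^{(n)}(s)$.

For $k\ge-1$, say that a stationary policy $\pi$ *follows the rule of order $k$* if, for each $s\in S$, the choice $i=\pi(s)$ lexicographically maximizes

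$$\big(m^{(-1)}(s_i),\dots,m^{(k)}(s_i)\big)\quad\text{over } i\in N.$$

Such a policy also follows every rule of lower order.

**Theorem 4.2 (Accuracy of the rule of order $k$).** *If $\pi$ follows the rule of order $k\ge-1$, then $V-W_\pi=O(\rho^{k+1})$. Equivalently,*

$$w_\pi^{(n)}(s)=v^{(n)}(s)\quad\text{for each }s\in S\text{ and }n=-1,\dots,k.$$

**Proof.** Let $\mu(x)\equiv\sum_{n=-1}^km^{(n)}(x)\rho^n$. As $J$ is finite, $\pi$ is consistent with $\mu$ for all small $\rho$, and $\max_x|\mu(x)-m(x)|=O(\rho^{k+1})$. Apply Proposition 3.2. □

**Theorem 4.3 (Orders that suffice for the three criteria).** *Let $d\equiv\max_{i\ne j}(|S_i|+|S_j|)-3$. A stationary policy is average-reward optimal if it follows the rule of order $-1$, average-overtaking optimal if it follows the rule of order $0$ and sensitive-discount optimal if it follows the rule of order $d$.*

**Proof.** The first two assertions follow from Theorem 4.2 and Lemma 2.1.

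For the third, let $\pi$ follow the rule of order $d$. Fix $s\in S$ and $j\ne\pi(s)$, and put $x=s_{\pi(s)}$ and $y=s_j$. If the coefficients of $m(x)$ and $m(y)$ differ at some order up to $d$, then $m(x)>m(y)$ for small $\rho$. Otherwise $m(x)-m(y)=O(\rho^{d+1})$, so the polynomial

$$A_xB_y-A_yB_x=(1-\alpha)B_xB_y\,\big(m(x)-m(y)\big)$$

has a zero of order at least $d+2$ at $\alpha=1$. Its degree is at most $d+1$, so it vanishes identically, and $m(x)=m(y)$ for small $\rho$. Thus $\pi$ is consistent with $m$ for all small $\rho$, and Proposition 3.2 applies with $\varepsilon=0$. □

Since $|S_i|+|S_j|-1\le|S_i||S_j|\le|S|$ for $i\neq j$, we have $d\le|S|-2$. Theorems 4.2 and 4.3 therefore contain the theorems with the same numbers in Katehakis and Rothblum (1996).

The proof of Theorem 4.1 computes each coefficient from the data of one project in finitely many operations, by comparing the sets $C$ and dividing power series. Katehakis and Rothblum describe the same coefficients through the problem in which a project may be restarted at $x$. That description, due to Katehakis and Veinott (1987), can be read from (3.4). With $c=m(x)$, the function $u=c+\psi_c^+$ satisfies $u(x)=m(x)$ and

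$$u(y)=\max_{z\in\{x,y\}}\Big\{r(z)+\alpha\sum_{z'}p(z,z')u(z')\Big\},$$

which is the optimality equation of the restart problem.

Finally, Theorem 4.2 is sharp for every $k\ge-1$. Let $H=2^{k+2}$, and take two deterministic projects that end in absorbing states with reward zero. Their successive rewards are the coefficients of $1,\alpha,\alpha^2,\dots$ in

$$-H\qquad\text{and}\qquad-H-(1-\alpha)^{k+1},$$

respectively. At the initial states every numerator in (3.1) is at most $-H/2$. Hence $\tau=\infty$ is best among the times $\tau\ge k+2$, while $m_\tau\to-\infty$ as $\rho\downarrow0$ for each smaller $\tau$. For small $\rho$, the initial indices are thus the two displayed polynomials, and they agree through order $k$. Taking $\tau=\infty$ shows that every later state of the second project has index at least $-H/2$.

The rule of order $k$, with ties resolved in favor of the second project, therefore activates that project forever. It earns $(1-\alpha)^{k+1}$ less than activating the first project forever, so $w_\pi^{(k+1)}\ne v^{(k+1)}$ at the initial state. The two projects have $2$ and $k+3$ states, so $d=k+2$. The order $d$ in Theorem 4.3 thus cannot be replaced by $d-2$.
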